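# Optimal kernels for regression estimators on densely sampled random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which nonnegative radial kernel is best for the Nadaraya-Watson estimator when a stationary random field on $\mathbb R^d$ is observed on finer and finer lattices in growing domains. The $p$-dimensional covariate is assumed to have locally Gaussian increments of order $\|u\|^H$, and the two-point densities satisfy smoothness and decay conditions. Suppose that $d/H<p+2$ and that the leading bias does not vanish. Then the kernels minimizing the linearized mean squared error have a limiting shape. Below an explicit sampling density it is the Epanechnikov kernel. Above it the shape is $(1-\|z\|^2)_+^{1-d/(2H)}$, read as the uniform distribution on a sphere if $d/H\ge4$. The same holds for the exact mean squared error under rapid mixing and a bound on the height of the kernel, if $d/H<\min\{4,2+p/2\}$. Under dense sampling the new shape minimizes the linearized variance at a given second moment for all $d/H<p+4$.

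*Key words:* optimal kernel, regression estimator, random field, infill asymptotics, increasing domain asymptotics, Riesz energy

*2020 MSC:* 62G08, 62M40, 31B15

## 1. Introduction

For independent observations the best nonnegative kernel is the parabola found by Hodges and Lehmann (1956) and Epanechnikov (1969). The bias depends on the kernel $K$ through its second moment, the variance through $\int K^2$, and the parabola minimizes the latter when the former is given.

In this paper we study the same question in the infill-increasing setting. A stationary field $(X_t,Y_t)$, $t\in\mathbb R^d$, is observed on a lattice of mesh $1/\Lambda_n$ in a growing rectangle $T_n$. Karácsony and Filzmoser (2010), following the work of Fazekas and Chuprunov (2006) on density estimation, showed that the limiting variance of the Nadaraya-Watson estimator has two parts. The continuous part does not involve the kernel, and the discrete part is a multiple of $\int K^2$. This suggests that the parabola remains optimal however dense the lattice is.

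We show that this is false. The continuous part also depends on the kernel, through a term that disappears in their limit, and on a dense lattice this term outweighs the discrete part. If $X_t\in\mathbb R^p$ has locally Gaussian increments of order $\|u\|^H$, and the conditions of Section 2 hold, the parabola is replaced by

$$(1-\|z\|^2)_+^{\,1-d/(2H)}.$$

For a real Gaussian covariate this is the semicircle for a differentiable process. It is the uniform kernel for the Ornstein-Uhlenbeck process and for a differentiable planar field. For the Ornstein-Uhlenbeck sheet, where we compare variances at a given second moment, it degenerates to two point masses.

When $d/H<p+2$ we optimize over all kernels supported in a small fixed ball, with no restriction on their scale. The change of shape then occurs at $\Lambda_n\asymp|T_n|^{1/(H(p+4)-d)}$. As is usual with the choice of a kernel, the numerical gains in our examples are small. They concern the leading term of the risk if $d/H<p$, and a term of order $o(1/|T_n|)$ if $d/H>p$.

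The effect of path regularity on the variance of kernel estimators has been studied by Castellana and Leadbetter (1986), Sköld and Hössjer (1999) and Blanke and Bosq (2000). Sampling rates that preserve the continuous time rate of convergence are given by Blanke and Pumo (2003) and Amorino and Gloter (2022). We know of no earlier determination of the optimal kernel for such data.

Related functionals of the kernel occur elsewhere. A Riesz energy appears in fixed design regression with long memory errors (Hall and Hart, 1990). The uniform kernel is optimal for smoothing the empirical distribution function (Jones, 1990), and the exponential kernel for estimating a Brownian spot volatility (Figueroa-López and Li, 2020).

The extremal problem that arises in the dense limit is known in potential theory, and its solution is not ours. See Caffarelli and Vázquez (2011), Frank (2022), Davies et al. (2022), Carrillo and Shu (2023) and Frank and Matzke (2025). We include a short proof of the version we need. Like the last of these papers, it exploits convexity in the variable $\|z\|^2$.

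Section 2 contains the notation and the results. The proofs are in Section 3, and Section 4 treats Gaussian examples.

## 2. Notation and the main results

The Euclidean norm is denoted by $\|\cdot\|$, weak convergence by $\Rightarrow$, and the characteristic function of a probability measure $\mu$ by $\hat\mu$. We identify a density with its measure and write $m(\mu)=\int\|z\|^2\mu(dz)$. A *dilate* of $\mu$ is its image under $z\mapsto sz$, $s>0$. The letter $c$ stands for positive constants that may change from line to line.

Let $T_n\subset\mathbb R^d$ be half-open rectangles with integer vertices, all of whose edges tend to infinity. Let $\Lambda_n$ be positive integers and $\mathcal D_n=T_n\cap(\mathbb Z/\Lambda_n)^d$. Thus $|\mathcal D_n|=\Lambda_n^d|T_n|$, where $|T_n|$ is the volume.

Let $(X_t,Y_t)$ be strictly stationary, with $X_t\in\mathbb R^p$ having density $g$. Let $\Phi$ be a bounded measurable function, normalized so that $|\Phi|\le1$. Denote by $r(y)$ and $v(y)$ the conditional mean and variance of $\Phi(Y_0)$ given $X_0=y$. The point $x$ at which $r$ is estimated is fixed.

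A *kernel* is a radial, square integrable probability density on $\mathbb R^p$ with compact support. We write $K_h(z)=h^{-p}K(z/h)$. For a kernel $W$, for instance $W=K_h$, let

$$g_n^W=\frac1{|\mathcal D_n|}\sum_{t\in\mathcal D_n}W(X_t-x),\qquad r_n^W=\frac1{|\mathcal D_n|\,g_n^W}\sum_{t\in\mathcal D_n}W(X_t-x)\Phi(Y_t),$$

with $r_n^W=0$ if $g_n^W=0$. Put $\bar g(W)=EW(X_0-x)$, $\bar r(W)=E[W(X_0-x)\Phi(Y_0)]/\bar g(W)$ and

$$U_n(W)=\frac1{|\mathcal D_n|\,\bar g(W)}\sum_{t\in\mathcal D_n}W(X_t-x)\big(\Phi(Y_t)-\bar r(W)\big).$$

The linearization of the ratio $r_n^W$ is $\bar r(W)+U_n(W)$. Its normalized variance and its mean squared error are

$$V_n(W)=|T_n|\operatorname{var}U_n(W),\qquad R_n(W)=(\bar r(W)-r(x))^2+V_n(W)/|T_n|.$$

We now give the conditions. Let $\mathcal B$ be a closed ball with center $x$ and radius $\delta_0>0$. Assume that on $\mathcal B$

$$g>0,\qquad g,r\in C^4,\qquad v\text{ is continuous},\qquad v(x)>0. \tag{1}$$

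For $u\ne0$ let $(X_0,X_u)$ have a density $g_u$. For $i,j\in\{0,1\}$ put

$$F^{ij}_u(y,z)=E\{\Phi(Y_0)^i\Phi(Y_u)^j\mid X_0=y,X_u=z\}\,g_u(y,z)-r(y)^ir(z)^jg(y)g(z).$$

Assume that these functions are $C^4$ on $\mathcal B\times\mathcal B$, and that their partial derivatives of order $k=0,\dots,4$ satisfy

$$|\partial^kF^{ij}_u|\le\begin{cases}c\|u\|^{-H(p+k)},&0<\|u\|\le1,\\ c\|u\|^{-d-1},&\|u\|>1,\end{cases} \tag{2}$$

where $H>0$. Let

$$a_u(y,z)=E\{[\Phi(Y_0)-r(y)][\Phi(Y_u)-r(z)]\mid X_0=y,X_u=z\},$$

and let $\varphi_s$ be the density of $\mathcal N(0,sI_p)$. The last condition says that small increments of $X$ are approximately Gaussian: for all $y,z$,

$$h^p(a_ug_u)(x+hy,x+hz)\to v(x)g(x)\varphi_{\omega(w)}(y-z)\quad\text{as }h\to0,\ h^{-1/H}u\to w\ne0. \tag{3}$$

Here $\omega$ is continuous, positive outside the origin, and $\omega(tw)=t^{2H}\omega(w)$ for $t\ge0$. Conditions (1)–(3) are verified for Gaussian covariates in Section 4.

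The following result is quoted for comparison only.

**Theorem A.** *(Theorem 1 in Karácsony and Filzmoser, 2010, at one point.) Let $p=1$, $\Lambda_n\to\infty$, $h_n\to0$, $|T_n|h_n^4\to0$ and $1/(\Lambda_n^dh_n)\to L<\infty$. Under the further conditions on the field, the kernel and the bandwidth listed there, $\sqrt{|T_n|}\,(r_n^{K_{h_n}}-r(x))$ is asymptotically centered normal with variance*

$$\frac1{g(x)^2}\int a_u(x,x)g_u(x,x)\,du+L\frac{v(x)}{g(x)}\int K^2 .$$

For bandwidths $h=h_n\to0$ define

$$\gamma=d/H,\qquad\lambda_n=\Lambda_nh_n^{1/H},\qquad\kappa_n=\max\{h_n^{\gamma-p},\ \Lambda_n^{-d}h_n^{-p}\}.$$

Roughly, $\lambda_n$ is the number of lattice steps over which $X$ moves by one bandwidth. For $0<\lambda<\infty$ let $N_\lambda$ be the measure with mass $\min\{1,\lambda^{-d}\}$ at each point of $(\mathbb Z/\lambda)^d$. Let $N_0$ be the unit mass at the origin and $N_\infty$ the Lebesgue measure. Put

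$$\Theta_\lambda(\xi)=\int e^{-\omega(w)\|\xi\|^2/2}N_\lambda(dw),\qquad C_x=\frac{v(x)}{(2\pi)^pg(x)}.$$

Then $\Theta_0=1$ and $\Theta_\infty(\xi)=c_\omega\|\xi\|^{-\gamma}$, where $c_\omega=\int e^{-\omega(w)/2}dw$.

**Theorem 1.** *Assume (1)–(3), $h=h_n\to0$ and $\lambda_n\to\lambda\in[0,\infty]$. Let $K$ and $K^0$ be kernels. Suppose that either $\gamma<p+2$, or $\gamma<p+4$ and $m(K)=m(K^0)$. Then*

$$\frac{V_n(K_h)-V_n(K^0_h)}{\kappa_n}\to C_x\int\big(\hat K^2-(\hat K^0)^2\big)\Theta_\lambda\,d\xi. \tag{4}$$

*If $\gamma<p$, then also $V_n(K_h)/\kappa_n\to C_x\int\hat K^2\Theta_\lambda\,d\xi$.*

For $0\le\gamma<4$ let $\mu_\gamma$ be the probability measure on the unit ball of $\mathbb R^p$ with density proportional to $(1-\|z\|^2)^{1-\gamma/2}$. For $\gamma\ge4$ let $\mu_\gamma$ be the uniform distribution on the unit sphere. Thus $\mu_0$ is the Epanechnikov kernel, and $\mu_\gamma$ is a kernel exactly when $\gamma<3$. Fix a $C^\infty$ kernel $\phi$ with $\hat\phi\ge0$.

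By Taylor's formula,

$$\bar r(K_h)-r(x)=b\,m(K)h^2+O(h^4),\qquad b=\frac1{2p}\Big(\Delta r+\frac{2\nabla r\cdot\nabla g}g\Big)(x).$$

So kernels with equal second moments have the same leading bias.

**Theorem 2.** *Assume (1)–(3), $\gamma<p+4$, $h=h_n\to0$ and $\lambda_n\to\infty$. Let $K$ be a kernel. Let $\mu$ and $K^\varepsilon$ be the dilates of $\mu_\gamma$ and of $\mu_\gamma*\phi_\varepsilon$ with second moment $m(K)$. Then*

$$\lim_{\varepsilon\to0}\lim_{n\to\infty}\frac{V_n(K_h)-V_n(K^\varepsilon_h)}{h^{\gamma-p}}\ \ge\ C_xc_\omega\int(\hat K-\hat\mu)^2\|\xi\|^{-\gamma}d\xi,$$

*and the right side is positive unless $K=\mu$. If $\gamma<3$, then $K^\varepsilon$ can be replaced by $\mu$ itself.*

Next we optimize shape and scale together, and let the kernel depend on $n$. Let $\mathcal W$ be the set of all kernels supported in $\|z\|\le\delta$, where $\delta>0$ is fixed and sufficiently small, depending on $g$ and $r$. As the unit of scale take the solution of $|T_n|h_n^4=\kappa_n$, that is

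$$h_n=\max\big\{|T_n|^{-1/(p+4-\gamma)},\ |\mathcal D_n|^{-1/(p+4)}\big\}. \tag{5}$$

Assume that

$$\ell_n=\Lambda_n|T_n|^{-1/(H(p+4)-d)}\to\ell\in[0,\infty]. \tag{6}$$

Then $\lambda_n=\max\{\ell_n,\ell_n^{1-\gamma/(p+4)}\}$ has a limit $\lambda$, which is $0$ or $\infty$ exactly when $\ell$ is. For radial probability measures with finite second moment put

$$J(\mu)=b^2m(\mu)^2+C_x\int\big(\hat\mu(\xi)^2-\mathrm I\{\|\xi\|\le1\}\big)\Theta_\lambda(\xi)\,d\xi .$$

If $\gamma<p+2$, this is well defined with values in $(-\infty,\infty]$.

**Theorem 3.** *Assume (1)–(3), (5), (6), $\gamma<p+2$ and $b\ne0$. Then $J$ has a unique minimizer $\mu^*$. Every sequence $W_n\in\mathcal W$ with $R_n(W_n)\le\inf_{\mathcal W}R_n+o(h_n^4)$ satisfies*

$$h_n^pW_n(h_n\,\cdot)\Rightarrow\mu^* .$$

*For every kernel $K$,*

$$R_n(K_{h_n})-\inf_{\mathcal W}R_n=h_n^4\big(J(K)-J(\mu^*)+o(1)\big). \tag{7}$$

*If $\ell=0$, then $\mu^*$ is a dilate of $\mu_0$. If $\ell=\infty$, then $\mu^*$ is a dilate of $\mu_\gamma$.*

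Let $\alpha(s)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over events determined by the field on two finite sets at distance at least $s$. For $d=1$ it is enough to take one set to the left of the other.

**Theorem 4.** *In addition to the conditions of Theorem 3, assume that $\gamma<\min\{4,2+p/2\}$ and that $\alpha(s)=O(s^{-j})$ for every $j$. Then Theorem 3 holds for the exact risk $E(r_n^W-r(x))^2$ in place of $R_n(W)$, with $\mathcal W$ restricted to kernels satisfying $\|W\|_\infty\le h_n^{-p}\log|T_n|$ and with $K$ bounded in (7).*

**Remark 5.** Let $p=1<\gamma$. If $L>0$ in Theorem A, then $\lambda=0$ and $\kappa_n\to L$, so (4) reproduces the discrete part of the variance. The case $L=0$, in which the limit in Theorem A does not depend on the kernel, contains all the regimes $0\le\lambda\le\infty$. If $\lambda=\infty$, the discrete part is of order $\lambda_n^{-d}\kappa_n$ and plays no role in the choice of the kernel.

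For $\gamma<p$, Theorems 1 and 3 show that $\inf_{\mathcal W}R_n$ is itself of order $h_n^4$. A wrong shape then costs a constant factor in the risk.

## 3. Proofs of the main theorems

We need two classical integrals. For $\nu>-1$ let $j_\nu(t)=\Gamma(\nu+1)(2/t)^\nu J_\nu(t)$, where $J_\nu$ is the Bessel function. Then $j_\nu(t)=O(t^{-\nu-1/2})$ as $t\to\infty$. The uniform distribution on the unit sphere of $\mathbb R^p$ has characteristic function $j_{p/2-1}(\|\xi\|)$.

**Theorem B.** *(Sonine's and Weber's integrals; Watson, 1944, §12.11 and §13.31.) Let $\nu>-1$ and $a>0$. If $S$ has the beta distribution with parameters $\nu+1$ and $a$, then*

$$j_{\nu+a}(t)=Ej_\nu(\sqrt S\,t). \tag{8}$$

*For $s,s',\varepsilon>0$,*

$$\int_0^\infty j_\nu(\sqrt s\,t)j_\nu(\sqrt{s'}\,t)e^{-\varepsilon t^2/2}t^{2\nu+1}dt=c_\nu P_\varepsilon(s,s'), \tag{9}$$

*where $c_\nu>0$, $I_\nu$ is the modified Bessel function, and*

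$$P_\varepsilon(s,s')=\frac{(ss')^{-\nu/2}}{2\varepsilon}\,e^{-(s+s')/(2\varepsilon)}I_\nu(\sqrt{ss'}/\varepsilon)>0 .$$

The measure $P_\varepsilon(s,s')s'^\nu ds'$ is the transition law of a squared Bessel process, so it has mass one. For fixed $s>0$, $P_\varepsilon(s,\cdot)\to0$ uniformly outside each neighborhood of $s$ as $\varepsilon\to0$.

**Lemma 6.** *Let $0\le\gamma<p+4$. Let $K$ be a kernel and $\mu$ the dilate of $\mu_\gamma$ with $m(\mu)=m(K)$. Then*

$$\int(\hat K^2-\hat\mu^2)\|\xi\|^{-\gamma}d\xi\ge\int(\hat K-\hat\mu)^2\|\xi\|^{-\gamma}d\xi .$$

**Proof.** By scaling we may take $\mu=\mu_\gamma$. Write $f(\|\xi\|)=\hat K(\xi)-\hat\mu(\xi)$. We have to show that

$$\int f(\|\xi\|)\hat\mu(\xi)\|\xi\|^{-\gamma}d\xi\ge0. \tag{10}$$

Note that $K-\mu$ annihilates the functions $1$ and $\|z\|^2$. For $\gamma=0$, Parseval's identity therefore turns (10) into $\int_{\|z\|>1}(\|z\|^2-1)K(z)dz\ge0$, which is clear.

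Let $\gamma>0$ and $\nu=(p+2-\gamma)/2>-1$. If $\gamma<4$, then under $\mu$ the variable $\|z\|^2$ is beta distributed with parameters $p/2$ and $2-\gamma/2$. By (8), $\hat\mu(\xi)=j_\nu(\|\xi\|)$. If $\gamma\ge4$, then $\hat\mu(\xi)=j_{p/2-1}(\|\xi\|)$. In both cases

$$\hat\mu(\xi)^2\|\xi\|^{-\gamma}\le c\|\xi\|^{-p-3},\qquad\|\xi\|\ge1. \tag{11}$$

Since $\hat K\in L^2$ and $f(t)=O(t^4)$ at zero, all the integrals above converge absolutely.

Put $q(s)=\int(\|z\|^2-s)_+(K-\mu)(dz)$ for $s\ge0$. This function is continuous and has bounded support. The power series of $j_\nu$ gives

$$\frac{\partial^2}{\partial s^2}j_{p/2-1}(\sqrt s\,t)=ct^4j_{p/2+1}(\sqrt s\,t).$$

Apply Taylor's formula with integral remainder in the variable $s=\|z\|^2$, and then (8) with $a=\gamma/2$. We obtain

$$f(t)=ct^4\int_0^\infty q(s)j_{p/2+1}(\sqrt s\,t)\,ds=t^4\int_0^\infty j_\nu(\sqrt{s'}\,t)\Psi(s')s'^\nu ds',$$

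where

$$\Psi(s')=c\int_{s'}^\infty q(s)(s-s')^{\gamma/2-1}s^{-p/2-1}ds .$$

The function $\Psi$ is continuous on $(0,\infty)$, and $\int|\Psi(s')|s'^\nu ds'\le c\int|q|<\infty$. As $p+3-\gamma=2\nu+1$, formula (9) yields

$$\int_0^\infty f(t)j_\nu(\sqrt s\,t)e^{-\varepsilon t^2/2}t^{p-1-\gamma}dt=c_\nu\int_0^\infty P_\varepsilon(s,s')\Psi(s')s'^\nu ds'. \tag{12}$$

If $\gamma<4$, take $s=1$ and let $\varepsilon\to0$. The right side tends to $c_\nu\Psi(1)$. This is nonnegative, because $\mu$ is carried by the unit ball and so $q\ge0$ on $[1,\infty)$.

If $\gamma\ge4$, Jensen's inequality gives $q\ge0$ everywhere, so (12) is nonnegative for every $s>0$. Now $\nu\le p/2-1$, and by (8) the function $j_{p/2-1}$ is a mixture of the functions $j_\nu(\sqrt s\,\cdot)$. Averaging over $s$ and letting $\varepsilon\to0$ proves (10). ∎

We turn to the covariances. For $|\theta|\le1$ and kernels $K,K'$ supported in $\|z\|\le\delta_0/h$, put $Z_t^\theta(K)=K_h(X_t-x)(\Phi(Y_t)-\theta)$ and

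$$B_n^\theta(K,K')=\frac{|T_n|}{\kappa_n|\mathcal D_n|^2}\sum_{t,t'\in\mathcal D_n}\operatorname{cov}\big(Z_t^\theta(K),Z_{t'}^\theta(K')\big).$$

This is a symmetric, positive semidefinite bilinear form. Hence

$$B_n^\theta(K',K')\ge2B_n^\theta(K,K')-B_n^\theta(K,K). \tag{13}$$

Inequality (13) will give lower bounds for arbitrarily irregular kernels $K'$.

**Lemma 7.** *Assume (1)–(3), $h=h_n\to0$ and $\lambda_n\to\lambda$. Let $k\in\{2,4\}$ and $\gamma<p+k$, and let $K^0$ be a kernel.*

*(a) Let $\theta_n\to r(x)$. Let $K$ and $K_n$ be kernels such that $K_n\Rightarrow\mu$ and the $k$-th moments of $K_n$ are bounded. Suppose that either $K\in C^\infty$, or $K_n=K$ for all $n$. If $k=4$, suppose that $m(K_n)=m(K)=m(K^0)$. Then*

$$B_n^{\theta_n}(K,K_n)-B_n^{\theta_n}(K^0,K^0)\to g(x)^2C_x\int\big(\hat K\hat\mu-(\hat K^0)^2\big)\Theta_\lambda\,d\xi .$$

*If $\gamma<p$, this also holds with both terms containing $K^0$ omitted.*

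*(b) If $k=2$ and $K^0$ is bounded, then $|B_n^\theta(K^0,K')-B_n^\theta(K^0,K^0)|\le c(1+m(K'))$, uniformly in $n$, $\theta$ and $K'$.*

*(c) For large $n$, $|B_n^\theta(K^0,K^0)|\le c\tau_n$, where $\tau_n=(1+h^{p-\gamma})\log(1/h)$.*

**Proof.** Write the lag as $u=h^{1/H}w$. Let $\pi_n(u)=|\mathcal D_n\cap(\mathcal D_n-u)|/|\mathcal D_n|$ and

$$\Gamma_n(w;K,K')=h^p\operatorname{cov}\big(Z_0^\theta(K),Z_u^\theta(K')\big).$$

Since $\Lambda_n^{-d}h^{-p}/\kappa_n=\min\{1,\lambda_n^{-d}\}$, stationarity gives

$$B_n^\theta(K,K')=\int\pi_n(u)\,\Gamma_n(w;K,K')\,N_{\lambda_n}(dw). \tag{14}$$

Here $0\le\pi_n\le1$, and $\pi_n\to1$ uniformly on $\|u\|\le1$. Uniformly in $\lambda\in[0,\infty]$ and $A>0$,

$$N_\lambda\{0\}\le1,\qquad N_\lambda\{0<\|w\|\le A\}\le cA^d. \tag{15}$$

In particular $\Theta_\lambda(\xi)\le c(1+\|\xi\|^{-\gamma})$.

We use two descriptions of the integrand. Bounding one factor by its supremum, or using the Cauchy-Schwarz inequality, we have for every $w$

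$$|\Gamma_n(w;K,K')|\le c\min\{\|K\|_\infty,\ \|K\|_2\|K'\|_2\}. \tag{16}$$

For $w\ne0$, with $F_u^\theta=F_u^{11}-\theta(F_u^{10}+F_u^{01})+\theta^2F_u^{00}$,

$$\Gamma_n(w;K,K')=\iint K(y)K'(z)\,h^pF_u^\theta(x+hy,x+hz)\,dy\,dz. \tag{17}$$

First consider large lags. The signed measure $K\otimes K'-K^0\otimes K^0$ annihilates polynomials of degree less than 2. If the three second moments agree, radial symmetry shows that it annihilates those of degree less than 4. Let $M$ be the sum of the three $k$-th moments. Taylor's formula in (17) and condition (2) give

$$|\Gamma_n(w;K,K')-\Gamma_n(w;K^0,K^0)|\le\begin{cases}cM\|w\|^{-H(p+k)},&0<\|u\|\le1,\\ cMh^{p+k}\|u\|^{-d-1},&\|u\|>1.\end{cases}$$

Sum the first bound over dyadic shells, using (15) and $H(p+k)>d$. The second bound contributes at most $cMh^k/\kappa_n$. So for $A\ge1$ the region $\|w\|>A$ contributes to $B_n^\theta(K,K')-B_n^\theta(K^0,K^0)$ at most

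$$cM\big(A^{d-H(p+k)}+h^{p+k-\gamma}\big) \tag{18}$$

in absolute value. If $\gamma<p$, the same bound with $k=0$ holds for $B_n^\theta(K,K')$ itself.

Part (b) follows from (18) with $A=1$, together with (15) and (16). For (c), use (16) on $\|w\|\le1$ and the bound $c\|w\|^{-Hp}$ on $1<\|w\|\le h^{-1/H}$. The remaining lags contribute at most $c/\kappa_n\le ch^{p-\gamma}$.

For (a) it remains to treat bounded $w$. Expanding the definition of $a_u$ gives

$$a_ug_u=F_u^{11}-r(z)F_u^{10}-r(y)F_u^{01}+r(y)r(z)F_u^{00}.$$

By (2) and $\theta_n\to r(x)$, relation (3) therefore holds with $F_u^{\theta_n}$ in place of $a_ug_u$. Let $w_n\to w\ne0$. By (2), the functions $h^pF_u^{\theta_n}(x+hy,x+hz)$ are uniformly bounded and uniformly Lipschitz, so they converge locally uniformly. Since $K_n\Rightarrow\mu$, formula (17) and Parseval's identity give

$$\Gamma_n(w_n;K,K_n)\to g(x)^2C_x\int\hat K\hat\mu\,e^{-\omega(w)\|\xi\|^2/2}d\xi .$$

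This also holds for $w_n=w=0$, because

$$\Gamma_n(0;K,K_n)=\int K(y)K_n(y)\big[(v+(r-\theta_n)^2)g\big](x+hy)\,dy+O(h^p).$$

We can now pass to the limit in (14) over $\|w\|\le A$, choosing $A$ so that $N_\lambda$ does not charge the boundary. For $\lambda=0$, eventually only $w=0$ occurs. For $0<\lambda<\infty$ there are finitely many terms. For $\lambda=\infty$, write the sum as the integral of a step function and use (16) and dominated convergence.

Finally let $A\to\infty$, using (18), and apply Fubini's theorem. This is allowed because $\hat K\hat\mu-(\hat K^0)^2$ is integrable and is $O(\|\xi\|^k)$ at zero. ∎

**Proof of Theorem 1.** Take $k=2$ in the first case and $k=4$ in the second. We have

$$V_n(K_h)=\kappa_nB_n^\theta(K,K)/\bar g(K_h)^2,\qquad\theta=\bar r(K_h).$$

By (1) and Taylor's formula,

$$|\bar g(K_h)-\bar g(K_h^0)|+|\bar r(K_h)-\bar r(K_h^0)|\le cMh^k,$$

where $M$ is the sum of the two $k$-th moments. The function $\theta\mapsto B_n^\theta(K^0,K^0)$ is a quadratic polynomial. By Lemma 7(c), its size and its Lipschitz constant on $[-1,1]$ are at most $c\tau_n$. As $\bar g$ is bounded away from zero,

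$$\frac{V_n(K_h)-V_n(K_h^0)}{\kappa_n}=\frac{B_n^\theta(K,K)-B_n^\theta(K^0,K^0)}{\bar g(K_h)^2}+O(Mh^k\tau_n),\qquad\theta=\bar r(K_h). \tag{19}$$

The constant in the remainder does not depend on $K$. Since $\gamma<p+k$, we have $h^k\tau_n\to0$. Both assertions now follow from Lemma 7(a) with $K_n=K$. ∎

**Proof of Theorem 2.** For large $n$ we have $\kappa_n=h^{\gamma-p}$. By Theorem 1 the inner limit is

$$C_xc_\omega\int\big(\hat K^2-(\hat K^\varepsilon)^2\big)\|\xi\|^{-\gamma}d\xi .$$

As $\varepsilon\to0$, $\hat K^\varepsilon\to\hat\mu$ pointwise. Near zero the integrand is uniformly $O(\|\xi\|^{4-\gamma})$. At infinity $K^\varepsilon$ satisfies (11) uniformly. Dominated convergence and Lemma 6 complete the proof. If $\gamma<3$, apply Theorem 1 directly with $K^0=\mu$. ∎

**Proof of Theorem 3.** Let $\psi(z)$ be the mean of $(r(x+z')-r(x))g(x+z')$ over the sphere $\|z'\|=\|z\|$. Then $\psi(z)=g(x)b\|z\|^2+O(\|z\|^4)$ and

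$$\bar r(W)-r(x)=\frac1{\bar g(W)}\int W\psi. \tag{20}$$

Choose $\delta\le\delta_0$ so that $\psi(z)/(g(x)b)\ge\|z\|^2/2$ for $\|z\|\le\delta$. Fix a smooth kernel $K^0$, write the elements of $\mathcal W$ as $K_h$ with $h=h_n$, and put

$$J_n(K)=h^{-4}\big(R_n(K_h)-R_n(K_h^0)\big)+J(K^0).$$

Since $|T_n|h^4=\kappa_n$, Theorem 1 shows that for every fixed kernel

$$J_n(K)\to J(K). \tag{21}$$

*Compactness.* By (13) and Lemma 7(b),

$$B_n^\theta(K,K)-B_n^\theta(K^0,K^0)\ge-c(1+m(K)).$$

Together with (19) and (20) this gives constants $c_1,c_2>0$ such that, for large $n$ and all $K_h\in\mathcal W$,

$$J_n(K)\ge c_1m(K)^2-c_2(1+m(K)). \tag{22}$$

*Approximation.* Let $\mu$ be radial with $m(\mu)<\infty$. Let $\mu^A$ be $\mu$ conditioned on $\|z\|\le A$, and consider the smooth kernel $K=\mu^A*\phi_\varepsilon$. We claim that, as first $A\to\infty$ and then $\varepsilon\to0$,

$$J(K)\to J(\mu),\qquad\int\big(2\hat K\hat\mu-\hat K^2-(\hat K^0)^2\big)\Theta_\lambda\,d\xi\to\int\big(\hat\mu^2-(\hat K^0)^2\big)\Theta_\lambda\,d\xi. \tag{23}$$

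Clearly $m(K)\to m(\mu)$. On $\|\xi\|\le1$ the integrands are dominated by $c\|\xi\|^2\Theta_\lambda$. On $\|\xi\|>1$ the limit in $A$ is justified by $|\hat K|\le\hat\phi_\varepsilon$. It leaves the functions $\hat\phi_\varepsilon^2\hat\mu^2$ and $(2\hat\phi_\varepsilon-\hat\phi_\varepsilon^2)\hat\mu^2$, which lie between $0$ and $\hat\mu^2$ and converge to $\hat\mu^2$. Fatou's lemma gives (23), also when the limits are infinite.

*Lower bound.* Let $(K_n)_h\in\mathcal W$ and $K_n\Rightarrow\mu$, with $m(K_n)$ bounded. We show that

$$\liminf J_n(K_n)\ge J(\mu). \tag{24}$$

We have $\theta_n=\bar r((K_n)_h)\to r(x)$ and $\bar g((K_n)_h)\to g(x)$. The functions $\psi(hz)/(g(x)bh^2)$ are nonnegative on the support of $K_n$ and converge to $\|z\|^2$ locally uniformly. By (20),

$$\liminf h^{-4}(\theta_n-r(x))^2\ge b^2m(\mu)^2 .$$

For every smooth kernel $K$, inequality (13) and Lemma 7(a) give

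$$\liminf\big[B_n^{\theta_n}(K_n,K_n)-B_n^{\theta_n}(K^0,K^0)\big]\ge g(x)^2C_x\int\big(2\hat K\hat\mu-\hat K^2-(\hat K^0)^2\big)\Theta_\lambda\,d\xi .$$

Now (23) and (19) yield (24).

*Convergence of minimizers.* Let $W_n=(K_n)_h$ be as in the theorem. By (21) and (23), $\limsup J_n(K_n)\le J(\mu)$ for every radial $\mu$ with finite second moment. By (22), $m(K_n)$ is bounded, so the sequence is tight. By (24), each of its limit points minimizes $J$.

Since $\Theta_\lambda>0$, the functional $J$ is strictly convex where it is finite. Hence the minimizer $\mu^*$ is unique, $K_n\Rightarrow\mu^*$ and $J_n(K_n)\to J(\mu^*)$. With (21) this proves (7).

*Identification.* Let $\ell=\infty$. By Lemma 6 and (23), the infimum of $J$ equals its infimum over the dilates of $\mu_\gamma$. A change of variables shows that, up to an additive constant, $J$ at the dilate by $s$ equals $b^2m(\mu_\gamma)^2s^4$ plus

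$$cs^{\gamma-p}\ \ (\gamma<p),\qquad-c\log s\ \ (\gamma=p),\qquad-cs^{\gamma-p}\ \ (p<\gamma<p+2).$$

In each case the minimum is attained at some $s>0$, and by uniqueness this dilate is $\mu^*$. If $\ell=0$, then $\Theta_\lambda=1$ and the same argument applies with $0$ in place of $\gamma$. ∎

**Proof of Theorem 4.** It is enough to show that, uniformly over the admitted $W=K_h$,

$$E(r_n^W-r(x))^2-R_n(W)=o(h^4)(1+m(K)). \tag{25}$$

Such an error does not affect (21), (22) or (24), and the kernels used in (23) are bounded.

Put $U=U_n(W)$ and $\eta=g_n^W/\bar g(W)-1$. Divide $T_n$ into unit cubes, and let $G_i$ be the average of $W(X_t-x)$ over the lattice points of the $i$-th cube. Both $U$ and $\eta$ are averages of $|T_n|$ centered variables, the $i$-th of which depends on the $i$-th cube and is bounded by $c(1+G_i)$. We have $G_i\le h^{-p}\log|T_n|$ and, by (2),

$$EG_i^2\le\frac{c\log|T_n|}{\Lambda_n^d}\sum_{u\in(\mathbb Z/\Lambda_n)^d,\ \|u\|\le\sqrt d}\min\{h^{-p},\|u\|^{-Hp}\}\le c(1+\kappa_n)\log^2|T_n| .$$

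Let $\sigma^2=(1+\kappa_n)/|T_n|$ and $\zeta=h^{-p}/|T_n|$. From $h^{\gamma-p}\le\kappa_n=|T_n|h^4\le h^{-p}$ we get

$$\sigma^2\le h^4(1+h^{p-\gamma}),\qquad\sigma^2\le2\zeta,\qquad\zeta\le h^{4-\gamma},\qquad h\le|T_n|^{-1/(p+4)}. \tag{26}$$

Let $\Pi_j$ be a product of $j\ge2$ factors, each equal to $U$ or $\eta$. Expand it over $j$-tuples of cubes. Fix $\varepsilon>0$ and split each tuple into clusters by joining cubes at distance at most $|T_n|^\varepsilon$. By the covariance inequality for bounded mixing variables (Doukhan, 1994), the expectation factorizes over the clusters, with an error smaller than every power of $1/|T_n|$.

A cluster of size one has expectation zero. A cluster of size $i\ge2$ contributes at most $c(h^{-p}\log|T_n|)^{i-2}E(1+G_1)^2$. There are at most $c|T_n|^{l+\varepsilon dj}$ tuples with $l$ clusters. As $\varepsilon$ is arbitrary,

$$|E\Pi_j|\le|T_n|^{o(1)}\sum_{1\le l\le j/2}\sigma^{2l}\zeta^{j-2l}\le|T_n|^{o(1)}\sigma^2\zeta^{\lceil j/2\rceil-1}. \tag{27}$$

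Since $\gamma<4$, (26) and (27) show that $P(|\eta|>1/2)$ is smaller than every power of $1/|T_n|$. All the variables involved are polynomially bounded, so this event is negligible. Outside it, $Q=r_n^W-\bar r(W)$ equals $U/(1+\eta)$. Thus

$$Q=U+O(|U\eta|),\qquad Q^2=U^2-2U^2\eta+O(U^2\eta^2).$$

Use (27) with $j=2,3,4$, together with $|\bar r(W)-r(x)|\le ch^2m(K)$. The left side of (25) is then bounded in absolute value by

$$|T_n|^{o(1)}\sigma^2\big(\zeta+h^2m(K)\big)\le|T_n|^{o(1)}h^4(1+h^{p-\gamma})\big(h^{4-\gamma}+h^2m(K)\big).$$

The exponents $4-\gamma$, $p+4-2\gamma$ and $p+2-\gamma$ are positive. With the last bound in (26), this proves (25). ∎

## 4. Examples

Let the coordinates of $X$ be independent copies of a centered stationary Gaussian field with unit variance and continuous correlation function $\rho$. Assume that $|\rho(u)|<1$ for $u\ne0$, that $\rho(u)=O(\|u\|^{-d-1})$ at infinity, and that $2(1-\rho(u))/\omega(u)\to1$ as $u\to0$.

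Let $\Phi(Y_t)=r(X_t)+e_t$, where $r$ is bounded and $C^4$. The error field $e$ is bounded, centered, strictly stationary and independent of $X$. Its covariance function $\rho_e$ is continuous, positive at zero and $O(\|u\|^{-d-1})$. Then $a_u=\rho_e(u)$ and

$$g_u(y,z)=\varphi_{2(1-\rho(u))}(y-z)\,\varphi_{(1+\rho(u))/2}\Big(\frac{y+z}2\Big),$$

$$F_u^{ij}(y,z)=r(y)^ir(z)^j\big(g_u(y,z)-g(y)g(z)\big)+ij\,\rho_e(u)g_u(y,z).$$

These formulas give (1), (3) and the first bound in (2). For $\|u\|>1$ the function $g_u-g\otimes g$ and its derivatives are $O(|\rho(u)|)$, which gives the second bound.

Whenever Theorem 3 is used below we assume $b\ne0$. The variables $Z,Z'$ are independent and distributed according to the kernel.

**Example 1.** Let $d=p=1$ and $\rho(u)=e^{-|u|}$. This is the covariate in the first example of Karácsony and Filzmoser (2010). Here $H=1/2$, $\gamma=2$ and

$$\Theta_\lambda(\xi)=\min\{1,\lambda^{-1}\}\coth\frac{\xi^2}{2\lambda},\qquad\Theta_\infty(\xi)=\frac2{\xi^2}.$$

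The Epanechnikov kernel is optimal if $\Lambda_n/|T_n|^{2/3}\to0$. If this ratio tends to infinity, then up to an additive constant

$$J=b^2(EZ^2)^2-\frac{v(x)}{g(x)}E|Z-Z'| .$$

The optimal choice is then the uniform kernel with half-width

$$\Big(\frac{3v(x)}{2g(x)b^2|T_n|}\Big)^{1/3},$$

which no longer depends on the mesh. If $e$ is a bounded function of an independent copy of $X$, the pair is exponentially mixing and Theorem 4 gives the same conclusions for the exact risk. At unit variance, $E|Z-Z'|$ is $1.1547$ for the uniform kernel and $1.1500$ for the Epanechnikov kernel.

The discrete part of the variance and the bias can both be made negligible once $\Lambda_n/|T_n|^{1/4}\to\infty$. Thus the sampled and the continuous model agree to first order long before the optimal kernel changes.

**Example 2.** Let $d=2$, $p=1$ and $\rho(u)=e^{-|u_1|-|u_2|}$, the covariate in the second example of the same paper. Now $\gamma=4$, so Theorem 2 applies but Theorem 3 does not. We have $\Theta_\infty(\xi)=4/\xi^4$. If $\Lambda_nh_n^2\to\infty$, then for kernels of unit variance the part of $V_n(K_h)$ that depends on $K$ is

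$$\frac{v(x)}{3g(x)}h^3\big(E|Z-Z'|^3+o(1)\big).$$

This moment is $4.259$ for the Epanechnikov kernel and $4.157$ for the uniform kernel. Its infimum, $4$, belongs to the distribution with equal masses at $\pm1$. At a given leading bias it is therefore best to use observations with $X_t$ near $x\pm h$, and to give no weight to those nearest to $x$.

**Example 3.** Let $p=1$ and let $\omega$ be a positive definite quadratic form, as for a nondegenerate differentiable field. Then $H=1$ and $\gamma=d$. For $d\le4$, the measure $\mu_d$ is the law of one coordinate of a uniform point on the unit sphere of $\mathbb R^{5-d}$. The Epanechnikov kernel is the case $d=0$ of this rule. Table 1 lists the other cases.

Table 1: Optimal shapes for a densely sampled differentiable real field. Theorem 4 also needs its mixing condition.

| $d$ | Optimal shape | Theorems that apply | Critical order of $\Lambda_n$ in (6) |
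|---|---|---|---|
| 1 | semicircle | 2, 3, 4 | $\lvert T_n\rvert^{1/4}$ |
| 2 | uniform | 2, 3, 4 | $\lvert T_n\rvert^{1/3}$ |
| 3 | arcsine | 2 | not covered |
| 4 | two point masses | 2 | not covered |

**Example 4.** Let $d=1$, $p=3$ and $\rho(u)=e^{-|u|}$. Then $\gamma=2<p$, so the kernel enters the leading term. If $\Lambda_nh_n^2\to\infty$, Theorem 1 gives

$$V_n(K_h)\sim\frac{v(x)}{2\pi g(x)h}\,E\|Z-Z'\|^{-1}.$$

The variance is thus proportional to the Newtonian energy of the kernel. If $\Lambda_n/|T_n|^{2/5}\to\infty$, the minimal linearized risk is of order $|T_n|^{-4/5}$. Its leading constant is attained by the uniform distribution on a ball, and the Epanechnikov kernel does not attain it.
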